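# On the limits of Global-Local shrinkage of the sampling variances when a few small areas are outlying

Claude

*Autonomous unpublished manuscript*

## Abstract

Watakajaturaphon and Fúquene-Patiño (2026) shrink the sampling variances of the Fay-Herriot model toward a Generalized Variance Function (GVF) with a Global-Local prior. Their shrinkage results hold the global parameter and the GVF fixed. We determine how far they extend to the full posterior when a few of the $m$ areas are outlying.

Under their Gamma(1,1) global prior and rank conditions, one diverging variance estimate sends the fitted GVF at that area to infinity, for every local prior and every $m$. Under mild moment and leverage conditions, the limiting risk in every other area is then bounded below independently of $m$.

For their recommended priors and i.i.d. bounded covariates we find a sharp threshold. Suppose $3\le k=o(m)$ variances are $H$ times an otherwise exact GVF. The shrinkage factor of a regular area tends to one or to zero according as $(k/2-1)(\log H)/m$ is asymptotically below or above a Kullback-Leibler constant. Truncating the global prior away from zero restores consistency in the regular areas for $o(m)$ upward departures of any size.

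Finally, for the recommended local prior, sample sizes of at least six and an Inverse-Gamma prior on the model variance, we characterize, up to ties, the sets of outliers that some global prior can resist. They never exceed a third of the areas, and the truncated prior attains the limit.

## 1 Introduction

Survey estimates for small domains rest on few observations, and so do their variance estimates. Consider the Fay-Herriot (FH) model (Fay and Herriot, 1979) in the modified form of You and Chapman (2006). The direct estimate $y_i$ and the Direct Variance Estimate (DVE) $D_i$ of area $i$ are conditionally independent, with

$$
y_i\sim N(\theta_i,\sigma_i^2),\qquad \theta_i\sim N(x_i^\top\beta,\sigma_u^2),\qquad D_i\sim{\rm Ga}\Big(\frac{\nu_i}{2},\frac{\nu_i}{2\sigma_i^2}\Big),\qquad i=1,\dots,m. \tag{1}
$$

Here $x_i\in\mathbb R^p$, $n_i\ge2$ is the sample size and $\nu_i=n_i-1$.

A GVF (Wolter, 2007) describes $\sigma_i^2$ by $\mu_i=\exp(z_i^\top\eta)$, called the Exp-GVF, where $z_i\in\mathbb R^q$ and typically $z_i=(1,\log n_i)^\top$. Maples et al. (2009) and Sugasawa et al. (2017) built it into Inverse-Gamma priors for $\sigma_i^2$. Adapting the Global-Local (GL) prior of Hamura et al. (2024), Watakajaturaphon and Fúquene-Patiño (2026), henceforth WF, proposed

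$$
\sigma_i^2\mid\omega_i,\alpha,\eta\sim{\rm IG}(\alpha\omega_i+1,\ \alpha\omega_i\mu_i),\qquad \alpha\sim{\rm Ga}(a_\alpha,b_\alpha), \tag{2}
$$

with i.i.d. local parameters $\omega_i$. Their local prior is the Beta Prime distribution ${\rm BP}(a,b)$, with density proportional to $\omega^{a-1}(1+\omega)^{-a-b}$. They use $(a,b)=(2,1/2)$ and $a_\alpha=b_\alpha=1$.

The intention is that regular areas are pulled toward the Exp-GVF while the local parameters absorb the exceptions. WF show that the marginal prior has a heavy right tail. They also show that the shrinkage factor

$$
\kappa_i=\frac{\alpha\omega_i}{n_i/2+\alpha\omega_i}
$$

concentrates at one as $\alpha\to\infty$. Both results are conditional on $\alpha$ and $\eta$, and the tail-robustness theorem of Hamura et al. (2024) also fixes the global parameters. These are the closest earlier results. For normal means more is known: with a suitable truncated hyperprior, the horseshoe posterior contracts uniformly over sparse signals of any size (van der Pas et al., 2017). Bhadra and Polson (2026) give minimax results for horseshoe random effects in the FH model with known sampling variances.

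Three ideas from robust statistics are relevant. First, polynomial tails reject outlying information about a scale only in part (Andrade and O'Hagan, 2006; Gagnon and Hayashi, 2023). Second, robustness can be lost when a tail parameter is estimated (Lucas, 1997). Third, the breakdown of least absolute deviations is governed by an inequality on the design (He et al., 1990; Mizera and Müller, 1999). Marusic et al. (2025) study breakdown points of location posteriors. None of these works treats (1)–(2).

We make three contributions. First, we prove a lower bound showing that, under the default global prior, no local prior protects the Exp-GVF against one outlying area. Second, for Beta Prime local priors with $b<1$, we find the threshold at which a growing number of regular areas ceases to protect it. Third, for Beta Prime local priors, we show what can be gained by changing the global prior.

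Section 2 contains the lower bound and the threshold. Section 3 treats the choice of the global prior, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Outlying areas under the Global-Local model

### 2.1 The prior near $\alpha=0$

Throughout, $z_{i1}=1$ and $D_i>0$. The priors on $\beta$ and $\eta$ are flat. The prior on $\sigma_u^2$ is flat or Inverse-Gamma, the two choices made by WF. Unless specified, the local prior is any probability distribution on $(0,\infty)$.

Let $I$ be a set of $k\ge1$ outlying areas and $J$ the set of remaining, regular areas. For fixed designs we always assume:

**(C1)** $|J|>p+2$, the vectors $(x_j)_{j\in J}$ span $\mathbb R^p$, and $(z_j)_{j\in J}$ span $\mathbb R^q$.

The posterior is then proper (Appendix B.1). We write $\hat\sigma_j^2$ for the posterior mean of $\sigma_j^2$ and mark true values with a star.

WF note that the intercept of the GVF is identifiable in (2), whereas it is confounded with a scale parameter in the model of Sugasawa et al. (2017). The confounding returns at the boundary. If $\alpha\to0$ while the intercept grows so that $\tilde\mu_i=\alpha\mu_i$ stays fixed, then (2) converges to

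$$
\sigma_i^2\mid\omega_i\sim{\rm IG}(1,\ \omega_i\tilde\mu_i),\qquad \tilde\mu_i=\exp(z_i^\top\tilde\eta). \tag{3}
$$

This is a proper distribution with infinite mean. The likelihood of the regular areas therefore has a positive limit along a path on which the Exp-GVF diverges. An outlying area, by contrast, can favor this path by an unbounded factor.

### 2.2 A lower bound for a fixed number of areas

Part (i) of Theorem 2.1 needs no further conditions. Part (ii) uses the following two.

**(C2)** $\mathbb E(\omega^\varepsilon+\omega^{-\varepsilon})<\infty$ for some $\varepsilon\in(0,1/2]$.

**(C3)** For this $\varepsilon$ and all $h\neq0$, $\ \varepsilon\sum_{j\in J}|z_j^\top h|>4k\max_{i\le m}|z_i^\top h|$.

Every Beta Prime prior, every Gamma prior and the choice $\omega_i\equiv1$ of Maples et al. (2009) satisfy (C2). Condition (C3) excludes high leverage. For fixed $k$ it holds for all large $m$ if the $z_i$ are bounded and $m^{-1}\sum z_iz_i^\top$ has a nonsingular limit.

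**Theorem 2.1.** *Consider (1)–(2) with any local prior, and let $k\ge a_\alpha$. Fix the data of the regular areas. Let $H\to\infty$, with $D_i\asymp H$ and $y_i^2=O(H)$ for $i\in I$.*

*(i) $\max_{i\in I}\mu_i\to\infty$ in posterior probability.*

*(ii) Under (C2) and (C3), $\alpha\to0$ and $\min_{i\le m}\mu_i\to\infty$ in posterior probability.*

*(iii) Under (C2) and (C3), or if $q=1$, every $j\in J$ satisfies*
$$\liminf_{H\to\infty}\hat\sigma_j^2\ge\frac{n_j-1}{n_j}D_j .$$

*Proof.* See Appendix B.2.

For the default $a_\alpha=1$, one area suffices. By part (iii), a regular DVE that is too large by chance is then no longer smoothed downward, apart from the factor $(n_j-1)/n_j$. This yields a risk bound.

**Corollary 2.1.** *Assume $k\ge a_\alpha$ and either (C2)–(C3) or $q=1$. Generate the data from (1) with $\sigma_i^{*2}=H$ for $i\in I$ and all other true parameters fixed. Then every $j\in J$ satisfies*

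$$
\liminf_{H\to\infty}\ \mathbb E\Big(\frac{\hat\sigma_j^2}{\sigma_j^{*2}}-1\Big)^2\ \ge\ \mathbb E\Big(\frac{\chi^2_{n_j-1}}{n_j}-1\Big)_+^2 .
$$

*Proof.* See Appendix B.2.

The bound does not depend on $m$, and it applies even if every regular variance lies exactly on the Exp-GVF. For large $n_j$ it is asymptotic to $1/n_j$, half the risk $2/(n_j-1)$ of the unsmoothed DVE. Thus the worst-case risk of the default model over departures in a single area does not vanish as $m\to\infty$.

### 2.3 A sharp threshold for the posterior shrinkage factors

We next ask how large the departures must be when $m$ grows.

**(C4)** The triples $(x_i,z_i,n_i)$ are i.i.d. and bounded, with $\mathbb E x_ix_i^\top$ and $\mathbb E z_iz_i^\top$ nonsingular. The data follow (1) with fixed $\beta^*$ and $\sigma_u^{*2}>0$. For a fixed $\eta^*$ and $I=\{1,\dots,k\}$ with $k=o(m)$,
$$
\sigma_i^{*2}=H_i\exp(z_i^\top\eta^*)\quad(i\in I),\qquad \sigma_j^{*2}=\exp(z_j^\top\eta^*)\quad(j\in J).
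$$
The factors $H_i\ge1$ are nonrandom and may depend on $m$. Put $H=\max_iH_i$.

The regular areas are exchangeable, so area $m$ represents any of them. Limits under (C4) hold in probability over the data. We call the fit *consistent* if $\eta\to\eta^*$, $\alpha\to\infty$ and $\kappa_m\to1$ in posterior probability, and $\hat\sigma_m^2/\sigma_m^{*2}\to1$.

Let $P^*$ be the law of $(x,z,n,y,D)$ in a regular area. Let $P^0_{\beta,\sigma_u^2,\tilde\eta}$ be its law under (1) and the boundary prior (3). Define

$$
\Delta=\inf_{\beta,\sigma_u^2,\tilde\eta}{\rm KL}\big(P^*\,\|\,P^0_{\beta,\sigma_u^2,\tilde\eta}\big),\qquad
\tau_m=\frac{\{k(1-b)-a_\alpha\}\log H}{m}.
$$

**Theorem 2.2.** *Consider (1)–(2) with the ${\rm BP}(a,b)$ local prior, $b<1$, and assume (C4). Then $0<\Delta<\infty$, and the following hold.*

*(i) If $k(1-b)>a_\alpha$ and $\limsup\tau_m<\Delta$, the fit is consistent.*

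*(ii) If $H_1=\dots=H_k$ and $\liminf\tau_m>\Delta$, then $\alpha\to0$ and $\kappa_m\to0$ in posterior probability. Moreover, for every $s<1$, the posterior probability that $\min_{i\le m}\mu_i\ge H^s$ tends to one.*

*(iii) If $k(1-b)\le a_\alpha$ and $\log(1+\log H)=o(m)$, the fit is consistent.*

*Proof.* See Appendix B.3.

Above the threshold, a vanishing fraction of the areas carries the whole Exp-GVF up to at least their own level on the logarithmic scale. The spike that WF require of the marginal prior needs $b\le1/2$, so every Beta Prime prior with a spike is subject to this transition.

For the default priors and $k\ge3$, the transition occurs at $\log H\sim2\Delta m/(k-2)$. Part (iii) shows that one or two outliers must be far larger before the effect in Theorem 2.1 appears.

## 3 Prior choices for the global parameter

### 3.1 A truncated prior and its computation

The boundary (3) is removed by restricting the Gamma prior to $\alpha\ge\alpha_0>0$. In Algorithm 1 of WF, the only change is to truncate the Generalized Inverse Gaussian draw of $\alpha$ to $[\alpha_0,\infty)$. All their results that condition on $\alpha$ are unaffected.

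**Theorem 3.1.** *Use any ${\rm BP}(a,b)$ local prior and a Gamma global prior truncated to $[\alpha_0,\infty)$, with $\alpha_0>0$ fixed. Under (C4) the fit is consistent, with no upper bound on the $H_i$.*

*Proof.* See Appendix B.3.

### 3.2 The best possible resistance to outliers

We now fix $m$ and allow outliers in both directions. The posterior *resists* $I$ if the posteriors of $(\log\alpha,\eta)$ form a tight family as $(D_i)_{i\in I}$ ranges over $(0,\infty)^k$, all other data being fixed. Define

$$
\rho(u)=\max(u,-au),\qquad \Phi_I(h)=\sum_{j\in J}\rho(-z_j^\top h)-\sum_{i\in I}\rho(z_i^\top h).
$$

The next theorem shows that truncation is optimal among all global priors. It leaves undecided only the tie $\min_{|h|=1}\Phi_I(h)=0$.

**Theorem 3.2.** *Use the ${\rm BP}(a,b)$ local prior and an Inverse-Gamma prior on $\sigma_u^2$. Assume (C1) and $n_i>2a+1$ for all $i$.*

*(i) If $\Phi_I(h)<0$ for some $h$, no proper prior on $\alpha\in(0,\infty)$ gives a posterior that resists $I$.*

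*(ii) If $\Phi_I(h)>0$ for all $h\ne0$, every proper prior on $\alpha$ that is bounded away from zero gives a posterior that resists $I$.*

*Proof.* See Appendix B.4.

Taking $h=(-1,0,\dots,0)^\top$ gives $\Phi_I(h)=m-(1+a)k$. Hence at most a fraction $1/(1+a)$ of the areas can be resisted, which is one third for $a=2$. For $q=1$ and $a\ge1$, part (ii) shows that every smaller fraction is resisted.

For general designs,

$$
\Phi_I(h)+\Phi_I(-h)=(1+a)\Big\{\sum_{j\in J}|z_j^\top h|-\sum_{i\in I}|z_i^\top h|\Big\}.
$$

The condition in (ii) is therefore weakest at $a=1$, where it is the classical condition for least absolute deviations. WF exclude this value by requiring the marginal prior to vanish at the origin.

A slope lowers the limit further. Let $a=2$, and suppose that the values $\log n_i$, rescaled to $u_i\in[0,1]$, are asymptotically uniform. Take $z_i^\top h=u_i-5/6$, and let $I$ be the fraction $f\le5/6$ of areas with the smallest samples. Then

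$$\Phi_I(h)/m\to \tfrac38-\tfrac52f+\tfrac32f^2,$$

which is negative for $f>1/6$. Near-zero DVEs in just over a sixth of the areas thus defeat every global prior.

## 4 Conclusions

The robustness of the GL prior given $\alpha$ and $\eta$ does not pass to the full posterior under a Gamma global prior, whatever the local prior. The cause is the confounding of $\alpha$ with the intercept of the GVF near $\alpha=0$. For Beta Prime local priors, under the conditions stated above, truncation removes this failure and attains the best resistance available, up to ties.

The departures in Theorem 2.2(ii) are exponentially large in $m/k$, so our results do not conflict with the simulations of WF. We have not treated the critical case $\tau_m\to\Delta$, and Theorems 2.2 and 3.1 concern upward departures only.

## A Supplementary Material

Section B.1 collects bounds on the marginal likelihood. Section B.2 proves Theorem 2.1 and Corollary 2.1, Section B.3 proves Theorems 2.2 and 3.1, and Section B.4 proves Theorem 3.2.

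## B Proofs

Write $v_i=\sigma_i^2$, $A=\sigma_u^2$, $\xi=\alpha\omega$, and

$$T_i=\nu_iD_i/2,\qquad T_i'=T_i+1+y_i^2,\qquad \ell(t)=1+\max(0,\log t).$$

Positive constants $c,C$ may change from line to line. Define

$$
\tilde\eta=\eta+(\log(\alpha\wedge1),0,\dots,0)^\top,\qquad \tilde\mu_i=\exp(z_i^\top\tilde\eta)=(\alpha\wedge1)\mu_i .
$$

Given $\alpha$, the prior on $\tilde\eta$ is flat. We use three facts.

- Under (2), $v=\mu\lambda=\tilde\mu\zeta$, where $\lambda=\xi/G$, $\zeta=(\alpha\vee1)\omega/G$ and $G\mid\omega\sim{\rm Ga}(\xi+1,1)$. In particular $\mathbb E\lambda=1$.
- The law of $\log\zeta$ is weakly continuous in $\alpha\in[0,\infty]$, with $G\sim{\rm Ga}(1,1)$ at $\alpha=0$ and $\zeta=1$ at $\alpha=\infty$. These laws therefore form a tight family.
- Under (C2), $\sup_\alpha\mathbb E\zeta^{\pm\varepsilon}<\infty$. Indeed, $\mathbb E\zeta^\varepsilon\le\Gamma(1-\varepsilon)\mathbb E\omega^\varepsilon$ for $\alpha\le1$, and $\mathbb E\zeta^\varepsilon\le1$ for $\alpha\ge1$. The negative moment follows from $\mathbb E(\zeta^{-1}\mid\omega)\le1+1/\omega$ and Jensen's inequality.

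### B.1 Bounds on the marginal likelihood

For $\delta\ge1/2$, let $F_\delta(t,\alpha)=\mathbb E\{(t/\lambda)^\delta e^{-t/\lambda}\}$. Integrating out $G$ gives $F_\delta(t,\alpha)=\mathbb EK(t,\xi)$, where

$$
K(t,\xi)=\frac{\Gamma(\xi+1+\delta)}{\Gamma(\xi+1)}\,\frac{(t/\xi)^\delta}{(1+t/\xi)^{\xi+1+\delta}} .
$$

With constants depending only on $\delta$,

$$
K(t,\xi)\asymp\min\{(t/\xi)^\delta,\xi/t\}\,(1+t)^{-\xi}\quad(\xi\le1),\qquad
K(t,\xi)\le C\min(t^\delta,t^{-2})\quad(\xi\ge1). \tag{4}
$$

For the first relation, use $1+t\le1+t/\xi\le(1+t)/\xi$ and $\xi^\xi\ge e^{-1/e}$. For the second, the ratio of Gamma functions is at most $C\xi^\delta$, and Bernoulli's inequality gives $(1+t/\xi)^{\xi+1+\delta}\ge\{1+t/(2+\delta)\}^{2+\delta}$.

**Lemma B.1.** *For any local prior, the following hold with constants independent of $\alpha$.*

*(a) $F_\delta\le C$ and $\int_0^\infty F_\delta(t,\alpha)\,dt/t=\Gamma(\delta)$. Also $F_\delta(T/\mu,\alpha)\ge c$ when $\log(T/\tilde\mu)$ ranges over a bounded set.*

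*(b) Under (C2), $F_\delta(T/\mu,\alpha)\le C\exp\{-\varepsilon|\log(T/\tilde\mu)|\}$.*

*(c) $(1+t)\ell(t)F_\delta(t,\alpha)$ is at most $C$, and for each $\alpha\in(0,\infty)$ it tends to zero as $t\to\infty$.*

*Proof.* We have $F_\delta(T/\mu,\alpha)=\mathbb E(u^\delta e^{-u})$ with $u=T/(\tilde\mu\zeta)$. Part (a) follows from Tonelli's theorem and the tightness of $\log\zeta$. Part (b) follows from $u^\delta e^{-u}\le Cu^{\pm\varepsilon}$.

For (c), let $t\ge1$. By (4), $F_\delta\le Ct^{-1}\mathbb E\{\xi(1+t)^{-\xi}\}+Ct^{-2}$. The quantity $\xi(1+t)^{-\xi}\log(1+t)$ is at most $1/e$ and tends to zero for each $\xi>0$. Apply dominated convergence. ∎

**Lemma B.2.** *Use the ${\rm BP}(a,b)$ local prior. Put $R(t)=\min(1,t^{-1})\,\ell(t)^{-a-1}$ and $R_a(t)=\min(1,t)^aR(t)$.*

*(a) For $\alpha\ge\alpha_0>0$, $F_\delta(t,\alpha)\le CR(t)$. If also $\delta>a$, then $F_\delta(t,\alpha)\le CR_a(t)$. Here $C$ may depend on $\alpha_0$.*

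*(b) For all $\alpha$, $F_\delta(t,\alpha)\ge c\min(\alpha^b,\alpha^{-a})R_a(t)$.*

*(c) If $b<1$, then $F_\delta(t,\alpha)\le C\alpha^b\min(t^{-b},t^{-1})$.*

*Proof.* The density of $\xi$ is $g_\alpha(\xi)=\alpha^b\xi^{a-1}(\alpha+\xi)^{-a-b}/B(a,b)$. For $t\ge1$,

$$\int_0^1\xi^a(1+t)^{-\xi}d\xi\asymp\ell(t)^{-a-1}.$$

(a) Use (4) and $g_\alpha(\xi)\le C\xi^{a-1}$. The displayed integral settles $t\ge1$. For $t\le1$ we have $F_\delta\le C$. If $\delta>a$, we also have

$$F_\delta\le C\Big\{\int_0^t\frac{\xi^a}{t}\,d\xi+\int_t^1(t/\xi)^\delta\xi^{a-1}d\xi+t^\delta\Big\}\le Ct^a .$$

(b) Since $g_\alpha\ge\min(\alpha^b,\alpha^{-a})g_1$, it suffices to take $\alpha=1$. For $t\ge1$ use (4) and the first displayed integral. For $t\le1$, the interval $t/2\le\xi\le t$ has probability at least $ct^a$, and $K\ge c$ on it.

(c) Integrate $K\le C\min\{1,(\xi\wedge1)/t\}$ against $g_\alpha(\xi)\le C\alpha^b\xi^{-b-1}$. ∎

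The direct estimates enter through

$$Y(v)=\iint\prod_{i=1}^mN(y_i\mid x_i^\top\beta,A+v_i)\,\pi(A)\,d\beta\,dA .$$

**Lemma B.3.** *Under (C1), with constants independent of $v$ and $y$,*

$$
c\prod_{i=1}^m(1+v_i)^{-1/2}e^{-y_i^2/(1+v_i)}\ \le\ Y(v)\ \le\ C\prod_{i\in I}v_i^{-1/2}\prod_{j\in J}(1+v_j^{-m}).
$$

*If $\pi(A)$ is Inverse-Gamma, then also $Y(v)\le C\prod_{i\in I}(1+v_i)^{-1/2}$.*

*Proof.* For the lower bound, restrict to $|\beta|\le1$ and $1\le A\le2$.

For the upper bounds, choose $p$ regular areas with linearly independent $x_j$. Bound every other Normal density by $(A+v_i)^{-1/2}$, and integrate the chosen ones over $\beta$ to get a constant. Since $\pi(A)$ is bounded,

$$Y(v)\le C\prod_{i\in I}v_i^{-1/2}\int_0^\infty\big(A+\min_{j\in J}v_j\big)^{-(|J|-p)/2}dA .$$

This gives the first upper bound because $|J|-p>2$. For the second, use $(A+v)^{-1}\le(1+1/A)/(1+v)$ and $\int(1+1/A)^{m/2}\pi(A)\,dA<\infty$. ∎

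The posterior of $(\alpha,\eta)$ is proportional to $w(\alpha,\eta)\,\pi(d\alpha)\,d\eta$, where

$$
w(\alpha,\eta)=\mathbb E\Big\{Y(v)\prod_{i=1}^m(T_i/v_i)^{\nu_i/2}e^{-T_i/v_i}\ \Big|\ \alpha,\eta\Big\}.
$$

For fixed regular data, $1+v_j^{-m}\le Ce^{T_j/(2v_j)}$. Lemma B.3 then gives

$$
w\le CQ\prod_{i\in I}T_i^{-1/2}F_{n_i/2}(T_i/\mu_i,\alpha),\qquad Q=\prod_{j\in J}F_{\nu_j/2}\big(T_j/(2\mu_j),\alpha\big). \tag{5}
$$

Apply Lemma B.1(a), integrating $q$ factors with linearly independent $z_j$ and bounding the others. This shows that $\sup_\alpha\int Q\,d\eta<\infty$. In particular, the posterior is proper.

### B.2 Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* Put $L=\log H$. We first bound the normalizing constant from below. We have $T_i'\asymp T_i$ for all $i$, and

$$(1+v)^{-1/2}e^{-y^2/(1+v)}\ge v^{-1/2}e^{-(1+y^2)/v}.$$

Lemma B.3 therefore gives

$$
w\ge cH^{-k/2}\prod_{i=1}^mF_{n_i/2}(T_i'/\mu_i,\alpha).
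$$

Restrict to $1/L\le\alpha\le2/L$ and $|\tilde\eta|\le1$. This set has prior mass at least $cL^{-a_\alpha}\ge cL^{-k}$. On it the regular factors are bounded below, by Lemma B.1(a).

For $i\in I$, the argument $t=T_i'/\mu_i$ is of order $H/L$. Fix a compact subinterval of $(0,\infty)$ that contains $\omega$ with positive probability. On that event $\xi\asymp1/L$ and $(1+t)^{-\xi}\ge c$, so (4) gives $K(t,\xi)\ge c\xi/t\ge c/H$.

The normalizing constant is thus at least $cH^{-k/2}(HL)^{-k}$. By (5), the posterior density with respect to $\pi(d\alpha)\,d\eta$ is at most

$$
CQ\prod_{i\in I}\big\{HL\,F_{n_i/2}(T_i/\mu_i,\alpha)\big\}.
$$

By Lemma B.1(c), each factor in braces tends to zero for fixed $(\alpha,\eta)$. It is also at most $C(1\vee\mu_i)^2$, because

$$(1+T)\ell(T)\le(1\vee\mu)^2(1+T/\mu)\ell(T/\mu).$$

By dominated convergence, a set $E$ has posterior probability tending to zero whenever

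$$
\int_EQ\prod_{i\in I}(1\vee\mu_i)^2\,\pi(d\alpha)\,d\eta<\infty. \tag{6}
$$

(i) The set $\{\max_{i\in I}\mu_i\le M\}$ satisfies (6) for every $M$.

(ii) By Lemma B.1(b), $Q\le C\exp(-\varepsilon\sum_{j\in J}|z_j^\top\tilde\eta|)$. Consider either of the sets $\{\alpha\ge1/M\}$ and $\{\min_l\mu_l\le M\}$. On it, $\mu_i\le C\exp(2\max_l|z_l^\top\tilde\eta|)$ for every $i$. For the second set this uses $\mu_i/\mu_l=\tilde\mu_i/\tilde\mu_l$. By (C3), the integrand in (6) is at most $Ce^{-c|\tilde\eta|}$, so (6) holds.

(iii) The full conditional of $v_j$ is ${\rm IG}(n_j/2+\xi_j+1,\ S_j+\xi_j\mu_j)$, where $S_j=T_j+(y_j-\theta_j)^2/2$. Its mean is

$$
(1-\kappa_j)\frac{2S_j}{n_j}+\kappa_j\mu_j\ \ge\ \min\Big\{\frac{n_j-1}{n_j}D_j,\ \mu_j\Big\}.
$$

Now $\mu_j\to\infty$ in posterior probability, by (ii), or by (i) if $q=1$. Taking posterior expectations proves the claim. ∎

*Proof of Corollary 2.1.* Realize the data as

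$$
D_i=\sigma_i^{*2}X_i,\qquad y_i=x_i^\top\beta^*+(A^*+\sigma_i^{*2})^{1/2}Z_i, \tag{7}
$$

with independent $X_i\sim\chi^2_{\nu_i}/\nu_i$ and $Z_i\sim N(0,1)$ that do not depend on $H$. Theorem 2.1(iii) applies to almost every realization. Fatou's lemma gives the bound. ∎

### B.3 Proofs of Theorems 2.2 and 3.1

We use the compactness method of Wald (1949), with both endpoints of $\alpha$ adjoined. Let

$$\psi=(\beta,A,\alpha,\tilde\eta)\in\Psi=\mathbb R^p\times[0,\infty)\times[0,\infty]\times\mathbb R^q,\qquad \psi^*=(\beta^*,A^*,\infty,\eta^*).$$

Put $\|\psi\|=|\tilde\eta|+\log(1+A+|\beta|^2)$. The sets $\Psi_r=\{\|\psi\|\le r\}$ are compact. For an observation $O=(x,z,n,y,D)$, let

$$
f_\psi(O)=\mathbb E_\psi\,{\rm lik},\qquad {\rm lik}=N(y\mid x^\top\beta,A+v)\,{\rm Ga}\big(D\mid\nu/2,\nu/(2v)\big),\qquad v=\tilde\mu\zeta .
$$

For fixed $O$, lik is bounded and continuous in $(\beta,A,v)$. Hence $f_\psi(O)$ is positive and continuous on $\Psi$. Note that Beta Prime priors satisfy (C2).

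**Step 1: the regular areas.** Let $\Lambda(\psi)=\sum_{j\in J}\log\{f_\psi(O_j)/f_{\psi^*}(O_j)\}$. The Normal density satisfies

$$
N(y\mid x^\top\beta,A+v)\le\frac{C}{\{A+v+(y-x^\top\beta)^2\}^{1/2}}\le\frac{C(1+|y|)(1+v^{-1/2})}{\{1+A+(x^\top\beta)^2\}^{1/2}} .
$$

Together with Lemma B.1(b), this gives

$$
\log f_\psi(O)\le C(1+|y|+|\log D|)-\varepsilon|z^\top\tilde\eta|-\tfrac12\log\{1+A+(x^\top\beta)^2\}.
$$

The covariates are bounded and their empirical second moments have nonsingular limits. So, with probability tending to one, for every unit vector $h$ at least $cm$ regular areas have $|z_j^\top h|\ge c$, and likewise for $x_j$. By the law of large numbers, with probability tending to one,

$$
\Lambda(\psi)\le m(C-c\|\psi\|)\quad\text{for all }\psi\in\Psi. \tag{8}
$$

On $\Psi_r$, tightness of $\log\zeta$ gives $\log f_\psi(O)\ge-C(1+y^2+D+|\log D|)$. Thus $\log f_\psi$ has an integrable envelope there. Sample means of functions that are continuous in a compact parameter and have an integrable envelope converge uniformly (van der Vaart, 1998, Example 19.8). Therefore

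$$
\sup_{\Psi_r}\big|\Lambda(\psi)/m+{\rm KL}(\psi)\big|=o_P(1), \tag{9}
$$

where ${\rm KL}(\psi)=\mathbb E\log(f_{\psi^*}/f_\psi)$ is finite and continuous. By (8) and (9), ${\rm KL}(\psi)\ge c\|\psi\|-C$. Hence KL attains its infimum on every nonempty closed set.

Suppose that ${\rm KL}(\psi)=0$. Then $\alpha>0$, since $D$ has infinite mean when $\alpha=0$. The conditional mean of $D$ gives $\eta=\eta^*$. Its second moment gives $\mathbb E\lambda^2=1$, so $\alpha=\infty$. The first two conditional moments of $y$ then give $\psi=\psi^*$. It follows that

$$0<\Delta<\infty,\qquad \Delta(\alpha_0):=\inf_{\alpha\le\alpha_0}{\rm KL}\ \longrightarrow\ \Delta\quad\text{as }\alpha_0\to0 .$$

For a fixed nonempty closed set $E\subset\Psi$ and any fixed $C$,

$$
\sup_\alpha\int 1_E\,e^{\Lambda+Ck|\tilde\eta|}\,\pi(A)\,dA\,d\beta\,d\tilde\eta\le\exp\{-m\inf_E{\rm KL}+o_P(m)\}. \tag{10}
$$

To see this, use (9) on $\Psi_r$, use (8) outside it with $r$ large, and recall that $k=o(m)$.

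**Step 2: the outlying areas.** In the representation (7), put $W_i=1+|\log X_i|+|Z_i|$. Then $\sum_{i\in I}W_i=o_P(m)$. Since $H_i\ge1$, both $|\log(T_i/H_i)|$ and $|\log(T_i'/H_i)|$ are at most $CW_i$.

The Normal density is always at most $v^{-1/2}$. It is at least $cv^{-1/2}e^{-(1+y^2)/v}$ when $\beta$ and $\log A$ are bounded. Hence

$$
e^{-CW_i}F_{n_i/2}(T_i'/\mu_i,\alpha)\le H_i^{3/2}f_\psi(O_i)\le e^{CW_i}F_{n_i/2}(T_i/\mu_i,\alpha),
$$

where the lower bound requires bounded $\beta$ and $\log A$. Define

$$
U(\psi)=\sum_{i\in I}\log\frac{H_i^{3/2}f_\psi(O_i)}{R(H_i)},\qquad B_m=k(a+1)\log\ell(H)\ge0 .
$$

The logarithms of the bounds in Lemma B.2 are Lipschitz in $\log t$, uniformly in $\alpha$. We may therefore evaluate them at $t=(\alpha\wedge1)H_i$, at a cost of $C(W_i+|\tilde\eta|)$ for area $i$. Parts (a) and (c) of that lemma give

$$
U\le Ck|\tilde\eta|+o_P(m)\qquad(\alpha\ge\alpha_0), \tag{11}
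$$

$$
U\le B_m+k(1-b)\log\min(H,1/\alpha)+Ck|\tilde\eta|+o_P(m)\qquad(\alpha\le1,\ b<1). \tag{12}
$$

When $\beta$, $\log A$ and $\tilde\eta$ are bounded, part (b) gives

$$
U\ge-o_P(m)\qquad(\log\alpha\text{ bounded}), \tag{13}
$$

$$
U\ge B_m+k(1-b)\log H-o_P(m)\qquad(H_i\equiv H\ge2,\ \ 1/H\le\alpha\le2/H). \tag{14}
$$

All remainders are uniform over the stated ranges.

**Step 3: the posterior of $\psi$.** The posterior is proportional to the measure $\mathcal M$ that has density $e^{\Lambda+U}$ with respect to the prior.

For any $\gamma>0$, the open set $\{{\rm KL}<\gamma\}$ contains a set of positive prior mass on which $\beta$, $\log A$, $\log\alpha$ and $\tilde\eta$ are bounded. By (9) and (13),

$$
\log\mathcal M(\Psi)\ge-o_P(m). \tag{15}
$$

Let $V$ be an open neighborhood of $\psi^*$, and fix $\alpha_0>0$. By (10) and (11),

$$
\log\mathcal M(V^c\cap\{\alpha\ge\alpha_0\})\le-cm+o_P(m). \tag{16}
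$$

For the truncated prior of Theorem 3.1, (15) and (16) show that the posterior concentrates at $\psi^*$.

Now consider Theorem 2.2, first with $k(1-b)>a_\alpha$. Since $k$ is an integer, $k(1-b)-a_\alpha\ge ck$. Direct integration gives, for $0<s\le1$,

$$
\int_0^{1/H}\alpha^{a_\alpha-1}H^{k(1-b)}d\alpha=\frac{e^{m\tau_m}}{a_\alpha},\qquad
\int_{H^{-s}}^1\alpha^{a_\alpha-1-k(1-b)}d\alpha\le Ce^{sm\tau_m}.
$$

Combining these with (10) and (12), we obtain for $\alpha_0\le1$

$$
\log\mathcal M(\alpha\le\alpha_0)\le B_m+m\{\tau_m-\Delta(\alpha_0)+o_P(1)\}, \tag{17}
$$

$$
\log\mathcal M(H^{-s}\le\alpha\le\alpha_0)\le B_m+m\{s\tau_m-\Delta(\alpha_0)+o_P(1)\}, \tag{18}
$$

$$
\log\mathcal M(\alpha\le1,\ \|\psi\|\ge r)\le B_m+m\{\tau_m+C-cr+o_P(1)\}. \tag{19}
$$

*Case (i).* Here $k\log H=O(m)$, so $B_m\le Ck\log(1+Cm/k)=o(m)$. Choose $\alpha_0$ with $\Delta(\alpha_0)>\limsup\tau_m$. Then (15)–(17) give concentration at $\psi^*$.

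*Case (iii).* Here $k$ is bounded, $B_m=o(m)$, and

$$\int_0^1\alpha^{a_\alpha-1}\min(H,1/\alpha)^{k(1-b)}d\alpha\le C\ell(H)=e^{o(m)}.$$

So (17) holds with $\tau_m$ replaced by zero, and concentration at $\psi^*$ follows as before.

*Case (ii).* The hypothesis forces $k(1-b)>a_\alpha$ eventually, and $H\to\infty$. For $\gamma>0$, choose a point with $\alpha=0$, $A>0$ and ${\rm KL}<\Delta+\gamma$. Integrate over a small ball around its coordinates $(\beta,A,\tilde\eta)$ and over $1/H\le\alpha\le2/H$. This set has prior mass at least $cH^{-a_\alpha}$. By continuity of KL, (9) and (14), and since $\gamma$ is arbitrary,

$$
\log\mathcal M(\Psi)\ge B_m+m\{\tau_m-\Delta-o_P(1)\}. \tag{20}
$$

Fix $s\in(0,1)$. Choose $\alpha_0$ with $\Delta-\Delta(\alpha_0)<(1-s)\Delta$, and take $r$ large. With probability tending to one, the bound (20) exceeds (18) and (19) by at least $cm$. It exceeds $\log\mathcal M(\alpha\ge\alpha_0)$ by the same order, since the latter is at most $o_P(m)$ by (10) and (11).

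The posterior therefore concentrates on $\{\alpha<H^{-s}\}\cap\Psi_r$. On this set $\mu_i=\tilde\mu_i/\alpha\ge cH^s$ for every $i$. As $s<1$ is arbitrary, the claims about $\alpha$ and the Exp-GVF follow.

**Step 4: a single regular area.** Steps 1–3 apply equally to the posterior $\Pi_-$ computed without area $m$. This posterior is independent of $O_m$, whose law does not depend on $m$. For $g=g(\alpha,\omega_m,v_m)\ge0$,

$$
\mathbb E(g\mid\text{data})=\frac{\int\mathbb E_\psi(g\cdot{\rm lik})\,d\Pi_-}{\int f_\psi(O_m)\,d\Pi_-}.
$$

In every case $\Pi_-(\Psi_r)\to1$ for some $r$, so the denominator is bounded away from zero in probability. Since $n_m\ge2$, the product $(1+v_m)\,{\rm lik}$ is bounded by a function of $O_m$ alone.

The ratio therefore tends to zero provided that $g/(1+v_m)$ is bounded and tends to zero in probability when $\psi\sim\Pi_-$ and $(\omega_m,v_m)$ is drawn from its prior given $\psi$. If $\psi\to\psi^*$, this holds for $g=1-\kappa_m$ and for $g=|v_m/\sigma_m^{*2}-1|$. If $\alpha\to0$, it holds for $g=\kappa_m$. Both theorems follow. ∎

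### B.4 Proof of Theorem 3.2

Constants in this proof do not depend on $\eta$ or $(D_i)_{i\in I}$. With $u=T/v$, the ratio $(1+T)/(1+v)$ lies between $1\wedge u$ and $1\vee u$. Hence

$$
u^{n/2}e^{-2u}\le\Big(\frac{1+T}{1+v}\Big)^{1/2}u^{\nu/2}e^{-u}\le Cu^{\nu/2}e^{-u/2}.
$$

Multiply $w$ by $\prod_{i\in I}\{(1+T_i)^{1/2}/R_a(D_i)\}$, which does not change the posterior, and call the result $\bar w$. Put

$$
P(\eta)=\prod_{j\in J}R_a(D_j/\mu_j)\prod_{i\in I}\frac{R_a(D_i/\mu_i)}{R_a(D_i)} .
$$

Because $\nu_i/2>a$ and $y$ is fixed, Lemmas B.2 and B.3 give

$$
\bar w\le CP(\eta)\quad(\alpha\ge\alpha_0),\qquad \bar w\ge cP(\eta)\quad(\log\alpha\text{ in a bounded set}). \tag{21}
$$

Now $R_a(t)=e^{-\rho(\log t)}\ell(t)^{-a-1}$. The function $\rho$ is subadditive, and $\ell(D)/\ell(D/\mu)\le1+|\log\mu|$. It follows that

$$
P(\eta)\le C(1+|\eta|)^{k(a+1)}e^{-\Phi_I(\eta)}. \tag{22}
$$

Since $\log R_a$ is Lipschitz in $\log t$, we also have $P(\eta)\ge c$ for $|\eta|\le1$.

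(ii) By homogeneity and continuity, $\Phi_I(\eta)\ge c|\eta|$. By (21), the normalizing constant is bounded below. By (21) and (22), all the posteriors are then dominated by one finite measure $Ce^{-c|\eta|}\pi(d\alpha)\,d\eta$. They form a tight family.

(i) Fix $h$ with $\Phi_I(h)<0$. For $i\in I$ with $z_i^\top h>0$, let $D_i\to\infty$ and put $s_i=1$. For the other $i\in I$, let $D_i\to0$ and put $s_i=-a$. Then $R_a(D_i/\mu_i)/R_a(D_i)\to\mu_i^{s_i}$ for each $\eta$. The pointwise limit of $P$ is therefore at least

$$
c(1+|\eta|)^{-m(a+1)}\exp\Big\{\sum_{i\in I}s_iz_i^\top\eta-\sum_{j\in J}\rho(-z_j^\top\eta)\Big\}.
$$

The exponent is continuous and positively homogeneous, and it equals $-\Phi_I(h)>0$ at $\eta=h$. So this limit has infinite integral.

Choose a bounded set of values of $\log\alpha$ with positive prior mass. By (21) and Fatou's lemma, the normalizing constant of $\bar w$ tends to infinity. By (21) and (22), the integral of $\bar w$ over any compact set of $(\log\alpha,\eta)$ stays bounded. Every compact set thus has posterior probability tending to zero, and the posterior does not resist $I$. ∎
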